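\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{a4wide}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tpr}{\tilde{\mathbb{P}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\ind}{\mathbf{1}}

\title{Random Intersections under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Random Intersection Trees} find a pattern of prevalence $\theta$ in binary data efficiently, provided that no other variable accompanies the pattern too often. We ask what can be found when this proviso is dropped. Exact recovery may then need about $2^p$ candidates, where $p$ is the number of variables. We therefore accept a superset of the pattern with prevalence at least $\theta^\beta$, and we determine the optimal worst-case exponential rate of the search for every $\beta>1$. For any dataset, a list of $e^{c(\beta)p+o(p)}$ candidates serves all patterns at once, where $c(\beta)=\max_x\{h(x^\beta)-xh(x^{\beta-1})\}$ and $h$ is the binary entropy. No smaller constant is possible. The list is produced by a simple sampler that intersects weighted observations one variable at a time. The same sampler attains the optimal rate in the number of variables that violate the proviso, whatever the size of the pattern. We also show that ordinary random intersections tolerate logarithmically many such variables at no extra order of cost, and that their rate becomes optimal as $\beta\to\infty$.
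\end{abstract}

\section{Introduction}

Consider a two-class problem with $p$ binary predictors, and identify each observation with its set of active variables. Let $X_1,\ldots,X_n\subseteq[p]:=\{1,\ldots,p\}$ be the observations in class~1. The \emph{prevalence} of a pattern $S\subseteq[p]$ is
\[
\pi(S):=\frac1n\,|\{i:S\subseteq X_i\}|,
\]
and $\pi_0(S)$ denotes the same quantity for class~0. \citet{SM} posed the problem of finding patterns with
\begin{equation}\label{eq:exact}
\pi(S)\ge\theta\quad\mbox{and}\quad\pi_0(S)\le\theta_0 .
\end{equation}
Their method, \emph{Random Intersection Trees}, takes as candidates the intersections of randomly drawn class~1 observations.

The guarantee for this method involves a condition that is not part of \eqref{eq:exact}. Each variable outside $S$ must occur in at most a fraction $\nu<1$ of the observations containing $S$. About $\log(p)/\log(1/\nu)$ such observations then intersect in $S$ exactly, so the number of candidates needed is of order $p^\tau$, with
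\[
\tau:=\log(\theta)/\log(\nu).
\]
A single variable that nearly always accompanies $S$ forces $\nu$ close to~1 and makes this bound useless. Such variables are common: they arise from words that form a fixed phrase, and from nearby thresholds of one continuous predictor. Our question is what random intersections can guarantee when the dependence between the variables is arbitrary.

An example shows that something has to be given up. Let $p$ be even, and let class~1 consist of the $p$ observations that each lack one variable. Every set $S$ of size $p/2$ has prevalence $1/2$. It is the only solution of \eqref{eq:exact} with $\theta=1/2$ and $\theta_0=0$ when class~0 consists of the sets $[p]\setminus\{k\}$, $k\in S$. A list of candidates built from class~1 must therefore have $\binom{p}{p/2}$ members to be sure of containing a solution. On the other hand, a set of size $3p/4$ contains exponentially many of these patterns and still has prevalence $1/4$.

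Accordingly, fix $\beta>1$ and say that $U$ \emph{represents} $S$ if $U\supseteq S$ and $\pi(U)\ge\theta^\beta$. Adding variables cannot increase $\pi_0$, so any representative of a solution of \eqref{eq:exact} satisfies
\begin{equation}\label{eq:relaxed}
\pi(U)\ge\theta^\beta\quad\mbox{and}\quad\pi_0(U)\le\theta_0 .
\end{equation}
In other words, the class~0 constraint is met exactly, and the cost $\log(1/\pi)$ is approximated to within a factor $\beta$.

Later work on \emph{Random Intersection Trees} has gone in other directions. \citet{Basu} apply the method to the decision paths of a forest, and \citet{xyz} give a fast search for pairwise interactions. \citet{LG} consider all subsets of the final intersections, with guarantees that depend on the gap between the prevalences on either side of the threshold. In data mining, \citet{Xin} proposed summarising frequent itemsets by supersets of comparable prevalence. They showed that finding a smallest summary is NP-hard and gave greedy methods. Our concern is how large such a summary has to be.

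The closest results come from exponential-time approximation. When the variables are independent, $\log(1/\pi)$ is an additive cost. For additive costs, \citet{Esmer22,Esmer23} construct a list of
\begin{equation}\label{eq:brute}
\big\{1+(\beta-1)^{\beta-1}/\beta^\beta\big\}^{p+o(p)}
\end{equation}
sets that contains, for every set, a superset of at most $\beta$ times its cost, and they prove that the base is optimal. Their construction groups the variables by their individual costs. For general data there are no individual costs, and $\log(1/\pi)$ is not even subadditive, since two frequent patterns may never occur together. We shall see that \eqref{eq:brute} then fails.

This paper finds the bound that replaces it. Let $h(x)=-x\log x-(1-x)\log(1-x)$, with natural logarithms throughout, and define
\begin{equation}\label{eq:rates}
I_\beta(x):=h(x^\beta)-x\,h(x^{\beta-1}),\qquad
c(\beta):=\max_{0<x<1}I_\beta(x),\qquad
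b(\beta):=\max_{0<x<1}\frac{I_\beta(x)}{x}.
\end{equation}
We show that $c(\beta)$ is the optimal exponential rate per variable, and that $b(\beta)$ is the optimal rate per variable violating the condition on $\nu$. For instance, in any dataset and for any fixed $\theta$, all patterns of prevalence at least $\theta$ are contained in $O(1.305^p)$ patterns of prevalence at least $\theta^2$. The same statement with base $1.304$ is false.

Section~\ref{sec:alg} describes the sampler that attains both rates. Its cost and the matching lower bound are given in Section~\ref{sec:complexity}. Section~\ref{sec:plain} returns to the unweighted intersections of \citet{SM}, and Section~\ref{sec:discussion} lists what remains open. The proofs are in the appendix.

\section{Hedged Intersections}\label{sec:alg}

The sampler starts from a set $T$ that is hoped to contain the pattern, such as one observation or a leaf of an intersection tree. It visits the variables of $T$ in turn and decides at random whether to keep each one. Every observation has a weight $W_i$, and there is a further weight $R$, which we call the \emph{reserve}.

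\begin{algorithm}
\caption{Hedged Intersections}\label{alg:1}
\begin{algorithmic}
\REQUIRE A set $T\subseteq[p]$, an integer $A\ge2$, and numbers $a\ge0$ and $\epsilon\in(0,1)$.
\STATE Set $U=T$, $R=\epsilon/2$ and $W_i=1/n$ for $i=1,\ldots,n$.
\FOR{each $k\in T$, in increasing order}
\STATE Set $q=\sum_{i:\,k\notin X_i}W_i$ and $y=e^{-a}\{R/(R+q)\}^A$.
\STATE Toss a coin that shows heads with probability $y$.
\IF{heads}
\STATE Keep $k$. Set $W_i=0$ for all $i$ with $k\notin X_i$, and add $q$ to $R$.
\ELSE
\STATE Remove $k$ from $U$. Divide $W_i$ by $1-y$ for all $i$ with $k\notin X_i$, and subtract $qy/(1-y)$ from $R$.
\ENDIF
\ENDFOR
\RETURN $U$.
\end{algorithmic}
\end{algorithm}

Each step of Algorithm~\ref{alg:1} is a random intersection. Imagine drawing with replacement from an urn that holds observation $i$ with weight $W_i$ and a blank with weight $R$, until $A$ blanks have appeared. Then $\{R/(R+q)\}^A$ is the probability that $k$ belongs to every observation drawn. The factor $e^{-a}$ thins the variables further.

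The updates can be read as bets. An observation lacking $k$ will fail to contain $U$ if $k$ is kept, and it then forfeits its weight to the reserve. If $k$ is removed, it is paid from the reserve at fair odds. Thus $R+\sum_iW_i$ stays equal to $1+\epsilon/2$, and we show in the appendix that $R$ stays positive. One run takes $O(n|T|)$ arithmetic operations.

\section{Computational complexity}\label{sec:complexity}

Since a single run is cheap, we measure cost by the number of runs needed to obtain a representative of a pattern $S$. Three quantities enter the bounds.
\begin{itemize}
\item \textbf{Prevalence.} We assume that $\pi(S)\ge\theta$, where $0<\theta<1$.
\item \textbf{Width.} We write $w:=\max_i|X_i|$. This is at most $p$, and is much smaller for sparse data.
\item \textbf{Companions.} Given $\nu\in(0,1)$, a variable $k\notin S$ is a \emph{companion} of $S$ if $\pi(S\cup\{k\})>\nu\,\pi(S)$. We write $m$ for an upper bound on the number of companions. The setting of \citet{SM} is $m=0$.
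\end{itemize}
Both of our upper bounds come from the following inequality, which holds for every dataset.

\begin{thm}\label{thm:main}
Let $\beta>1$, and suppose that $a,a'\ge0$ satisfy
\begin{equation}\label{eq:line}
I_\beta(x)\le a(1-x)+a'x\qquad\mbox{for all }x\in(0,1).
\end{equation}
Put $K=\max\{3/2,\,a,\,1/(\beta-1)\}$, and run Algorithm~\ref{alg:1} with $A\ge2K$. For every $S\subseteq T$ with $\pi(S)>0$,
\[
\pr\Big(U\supseteq S\ \mbox{ and }\ \pi(U)\ge\{(1-\epsilon)\pi(S)\}^\beta\Big)
\;\ge\;\Big(\frac{\epsilon\,\pi(S)}{4}\Big)^{2A+1}
\exp\Big\{-a|S|-\Big(a'+\frac{8K^2}{A}\Big)|T\setminus S|\Big\}.
\]
\end{thm}

The proof compares the sampler with a version that knows $S$. Where the sampler removes a variable with probability $x^\beta$, the informed version removes it with probability $x^{\beta-1}$ if it lies outside $S$, and never if it lies in $S$. This choice makes $W_i^{1-1/\beta}$ a martingale for every observation containing $S$, and H\"older's inequality then bounds $\pi(U)$ from below. The probability $y$ is chosen so that the log-likelihood ratio of the two versions, less $A\log R$, grows by exactly $a$ at each variable of $S$. Condition \eqref{eq:line} bounds its expected growth at the other variables. The idea of setting a probability so that a potential is controlled in both cases is borrowed from defensive forecasting \citep{Vovk}.

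In the next two results, $C_\theta$ stands for $\{\theta(1-\theta)\}^{-C}$, where $C$ depends only on $\beta$ and on the rate $\kappa$ in the statement. The parameters $A$, $a$ and $\epsilon$ depend only on $\beta$, $\kappa$ and $\theta$, and $\eta\in(0,1)$ is arbitrary.

\paragraph{Representing all frequent patterns.}
The choice $a=a'=c(\beta)$ satisfies \eqref{eq:line}, and charges the same amount for each variable of $T$.

\begin{cor}\label{cor:width}
Let $\kappa>c(\beta)$, and start each run from an independently drawn observation. With probability at least $1-\eta$, the outputs of $C_\theta\,e^{\kappa w}\log(2/\eta)$ runs include a representative of every pattern with prevalence at least $\theta$.
\end{cor}

By testing each output, we solve \eqref{eq:relaxed} whenever \eqref{eq:exact} has a solution. We may also apply the corollary with $\theta=1/n,\ldots,(n-1)/n$, and add $[p]$ and $\bigcap_iX_i$ to the list. For $n\ge2$ this gives $n^{O(1)}e^{\kappa w}$ sets, among which every $S$ has a superset $U$ with $\pi(U)\ge\pi(S)^\beta$. That is the counterpart of \eqref{eq:brute} for dependent variables.

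\paragraph{Patterns with few companions.}
The choice $a=0$, $a'=b(\beta)$ also satisfies \eqref{eq:line}, and charges nothing for the variables of $S$.

\begin{cor}\label{cor:comp}
Let $\kappa>b(\beta)$, and start each run from the intersection of $\lceil\log(2p)/\log(1/\nu)\rceil$ independently drawn observations. Suppose that $\pi(S)\ge\theta$ and that $S$ has at most $m$ companions. With probability at least $1-\eta$, the outputs of $C_\theta\,(2p)^\tau e^{\kappa m}\log(2/\eta)$ runs include a representative of $S$.
\end{cor}

The bound depends neither on $|S|$ nor on how closely the companions follow $S$.

\paragraph{Optimality of the rates.}
The hard datasets are versions of the example in the introduction. The counting argument is the one used for additive costs by \citet{Esmer22}. We add a construction of class~0 for which even exact prevalences give no help in the search.

\begin{thm}\label{thm:lower}
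Fix $\beta>1$, $\theta\in(0,1)$ and an integer $r\ge1$, and put $x=\theta^{1/r}$. For all large $p$ there is a class~1 dataset with $p^r$ observations, and a number $\delta_p=e^{-pI_\beta(x)+O(\log p)}$, with the following properties. Let $S$ be uniformly distributed among the patterns that omit exactly $\lceil xp\rceil$ variables. Then $\pi(S)\ge\theta$, and:
\begin{enumerate}
\item[(i)] Any fixed pattern represents $S$ with probability at most $\delta_p$.
\item[(ii)] Each $S$ can be assigned a class~0 dataset with $\pi_0(S)=0$ such that the following holds. Any randomised algorithm that knows class~1, and learns about class~0 by evaluating $\pi_0$ at $Q$ adaptively chosen patterns, solves \eqref{eq:relaxed} with $\theta_0=0$ with probability at most $(Q+1)\delta_p$.
\end{enumerate}
\end{thm}

To put the two sides together, let $L(p,\theta,\beta)$ be the least number such that every dataset on $p$ variables has a list of this size representing all patterns of prevalence at least $\theta$. Let $x_*$ maximise $I_\beta$. Corollary~\ref{cor:width} and Theorem~\ref{thm:lower}(i) give
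\begin{equation}\label{eq:limit}
\lim_{p\to\infty}\frac{\log L(p,\theta,\beta)}{p}=c(\beta)\qquad\mbox{for }\theta=x_*,\,x_*^2,\,x_*^3,\ldots,
\end{equation}
and the upper limit is at most $c(\beta)$ for every other $\theta$. As $\theta\to0$, we can choose $r$ so that $\theta^{1/r}\to x_*$. Hence any rate below $c(\beta)$ fails for all sufficiently small $\theta$.

In Theorem~\ref{thm:lower} the pattern has at most $m=\lceil xp\rceil$ companions, and $1/\delta_p=e^{mI_\beta(x)/x+O(\log m)}$. Taking $x$ at or near the maximiser of $I_\beta(x)/x$ shows in the same way that no rate below $b(\beta)$ is possible in Corollary~\ref{cor:comp}, even if $(2p)^\tau$ is replaced by an arbitrary polynomial in $p$. By part~(ii), both conclusions extend to searches guided by class~0 prevalences, such as early stopping with exact counts.

For integer $\beta$, the number $c(\beta)/\log2$ has appeared in coding theory. \citet{Dyachkov} obtain it as a random coding lower bound on the capacity of almost disjunctive codes. The new content of \eqref{eq:limit} is the upper bound: no dependence between the variables is worse than that of the dataset in which each observation lacks one variable.

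\section{Unweighted intersections}\label{sec:plain}

We now ask how much of this is achieved by the leaves of an ordinary intersection tree. A first answer comes from the counting argument of \citet{Blumer}. Suppose that all $D$ observations drawn contain $S$, and that only $S$ and companions survive. The intersection is then one of at most $2^m$ sets. A given superset of $S$ with prevalence below $\theta^\beta$ lies in $D$ draws from the observations containing $S$ with probability at most $\theta^{(\beta-1)D}$. This leads to the rate $\log(2)/(\beta-1)$ per companion, which can be improved by a factor of $\log2$.

\begin{thm}\label{thm:plain}
Fix $\beta>1$, $\theta,\nu\in(0,1)$ and $\kappa>(\log2)^2/(\beta-1)$. There is a constant $C$, and for each $p$ and $m$ a depth $D$, such that the following holds for every dataset on $p$ variables. If $\pi(S)\ge\theta$ and $S$ has at most $m$ companions, then the intersection of $D$ independently drawn observations represents $S$ with probability at least
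\[
\frac{1}{C\max\{p^\tau,\;e^{\kappa m}\}}.
\]
\end{thm}

The proof combines the inequalities of Harris and Jensen, in a way familiar from lower bounds for group testing \citep{Aldridge}.

The two costs in Theorem~\ref{thm:plain} enter through their maximum. Thus $O(p^\tau)$ independent leaves still suffice with as many as $(\tau/\kappa)\log p$ companions, and in this range Theorem~\ref{thm:plain} is preferable to Corollary~\ref{cor:comp}. Together with Theorem~\ref{thm:lower}(i), it also gives the last inequality in
\[
(1-2^{-1/\beta})\log2\;\le\;c(\beta)\;\le\;b(\beta)\;\le\;\frac{(\log2)^2}{\beta-1}.
\]
The first follows by putting $x=2^{-1/\beta}$ in \eqref{eq:rates}. Both ends are asymptotic to $(\log2)^2/\beta$, so the rate of unweighted intersections is optimal up to a factor that tends to~1 as $\beta\to\infty$. Table~\ref{tab:1} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
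\hline
& & $\beta=1.5$ & $\beta=2$ & $\beta=3$ & $\beta=5$\\
\hline
Per variable & independent variables, \eqref{eq:brute} & 1.38 & 1.25 & 1.15 & 1.08\\
& arbitrary data, $e^{c(\beta)}$ (optimal) & 1.45 & 1.30 & 1.19 & 1.10\\
\hline
Per companion & counting argument & 4.00 & 2.00 & 1.41 & 1.19\\
& Theorem~\ref{thm:plain} & 2.61 & 1.62 & 1.27 & 1.13\\
& Algorithm~\ref{alg:1}, $e^{b(\beta)}$ (optimal) & 2.27 & 1.54 & 1.25 & 1.12\\
\hline
\end{tabular}
\caption{\label{tab:1}\textit{Bases of the exponential bounds on the number of candidates, to two decimals.}}
\end{table}

For fixed $\beta$, unweighted intersections need not attain the rate $c(\beta)$. Let half of the observations be empty, and let the others be the sets $[p]\setminus\{k\}$ for $k=2,\ldots,p$. Take $S=\{1\}$, $\theta=1/2$ and $\beta=2$. An intersection representing $S$ must use at least $(p-1)/2$ observations, none of them empty. At any depth, this has probability at most $2^{-(p-1)/2}$, whereas $\sqrt2>e^{c(2)}$.

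\section{Discussion}\label{sec:discussion}

Once a pattern may be replaced by a superset of prevalence $\theta^\beta$, a search by intersections needs no assumption on the dependence between the variables. The worst-case cost is exponential in the number of variables that closely accompany the pattern, with rate exactly $b(\beta)$. In terms of the number of active variables per observation, the rate is exactly $c(\beta)$.

The lower bounds apply to lists built from class~1 and to searches that see class~0 through prevalences. They do not rule out faster algorithms that inspect individual class~0 observations, and the class~0 dataset in Theorem~\ref{thm:lower}(ii) is very large. We make no optimality claim for the factor $p^\tau$. The factor $C_\theta$ in our proof grows quickly as $\kappa$ approaches the optimal rate, and we have not studied the practical performance of Algorithm~\ref{alg:1}.

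Two questions remain open. One is the exact rate at a fixed $\theta$ that is not among those in \eqref{eq:limit}; our results place it between $\max_rI_\beta(\theta^{1/r})$ and $c(\beta)$. The other is whether unweighted intersections of a suitable depth already attain the rate $b(\beta)$ per companion.

\begin{thebibliography}{99}

\bibitem[Aldridge(2019)]{Aldridge}
M.~Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. \emph{IEEE Transactions on Information Theory}, 65:2058--2061, 2019.

\bibitem[Basu et~al.(2018)]{Basu}
S.~Basu, K.~Kumbier, J.~B. Brown and B.~Yu. Iterative random forests to discover predictive and stable high-order interactions. \emph{Proceedings of the National Academy of Sciences}, 115:1943--1948, 2018.

\bibitem[Blumer et~al.(1987)]{Blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Occam's razor. \emph{Information Processing Letters}, 24:377--380, 1987.

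\bibitem[D'yachkov et~al.(2014)]{Dyachkov}
A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii and V.~Yu. Shchukin. Almost disjunctive list-decoding codes. arXiv:1407.2482, 2014.

\bibitem[Esmer et~al.(2022)]{Esmer22}
B.~C. Esmer, A.~Kulik, D.~Marx, D.~Neuen and R.~Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481, 2022.

\bibitem[Esmer et~al.(2023)]{Esmer23}
B.~C. Esmer, A.~Kulik, D.~Marx, D.~Neuen and R.~Sharma. Approximate monotone local search for weighted problems. arXiv:2308.15306, 2023.

\bibitem[Harris(1960)]{Harris}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem[Lin and Gao(2021)]{LG}
Q.~Lin and C.~Gao. Random Intersection Chains. arXiv:2104.04714, 2021.

\bibitem[Shah and Meinshausen(2014)]{SM}
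R.~D. Shah and N.~Meinshausen. Random Intersection Trees. \emph{Journal of Machine Learning Research}, 15:629--654, 2014. arXiv:1303.6223.

\bibitem[Thanei et~al.(2018)]{xyz}
G.-A. Thanei, N.~Meinshausen and R.~D. Shah. The xyz algorithm for fast interaction search in high-dimensional data. \emph{Journal of Machine Learning Research}, 19, 2018. arXiv:1610.05108.

\bibitem[Vovk et~al.(2005)]{Vovk}
V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. In \emph{Proceedings of AISTATS}, 2005.

\bibitem[Xin et~al.(2005)]{Xin}
D.~Xin, J.~Han, X.~Yan and H.~Cheng. Mining compressed frequent-pattern sets. In \emph{Proceedings of VLDB}, 2005.

\end{thebibliography}

\section{Appendix}

\paragraph{Proof of Theorem~\ref{thm:main}}
\emph{The reserve.} Consider a step that begins with $R>0$, and write $z=q/R$, so that $y=e^{-a}(1+z)^{-A}$. If $y=1$, then $a=q=0$, the variable is kept, and no weight changes. Otherwise put $g=y/(1-y)$. For $z>0$ we have $g\le1/\{(1+z)^A-1\}$, and the binomial expansion gives
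\begin{equation}\label{eq:gz}
gz\le\frac1A,\qquad gz^2\le\frac{2}{A(A-1)}.
\end{equation}
These inequalities are trivial for $z=0$. The reserve $R'$ after the step equals $R(1+z)$ if the variable is kept and $R(1-gz)$ if it is removed, so it is positive in both cases. Since $R+\sum_iW_i$ is constant, we have at all times
\begin{equation}\label{eq:inv}
0<R\le1+\epsilon/2,\qquad\sum_iW_i\le1+\epsilon/2 .
\end{equation}
At the end of the run, $W_i>0$ only if $U\subseteq X_i$.

\medskip
\emph{A change of measure.} Define a second law $\tpr$ for the sequence of decisions, leaving the formula for $y$ and the updates unchanged. At each step let $x=(1-y)^{1/\beta}$. Under $\tpr$, a variable in $S$ is always kept, and a variable outside $S$ is removed with probability $x^{\beta-1}$. Then $U\supseteq S$ almost surely under $\tpr$, and every sequence that is possible under $\tpr$ is possible under $\pr$. Put $\gamma=\epsilon\pi(S)/4$.

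\medskip
\emph{The prevalence of $U$.} We claim that
\[
V=\frac1n\sum_{i:\,S\subseteq X_i}(nW_i)^{1-1/\beta}
\]
is a martingale under $\tpr$. The term for observation $i$ can change only at a step with $y<1$ and $k\notin X_i$, and then $k\notin S$. At such a step the term is multiplied by $x^{-(\beta-1)}$ with probability $x^{\beta-1}$, and by $0$ otherwise. This proves the claim.

Initially $V=\pi(S)$. At the end, H\"older's inequality and \eqref{eq:inv} give
\[
V\le\frac1n\sum_{i:\,U\subseteq X_i}(nW_i)^{1-1/\beta}
\le\pi(U)^{1/\beta}\Big(\sum_iW_i\Big)^{1-1/\beta}
\le(1+\epsilon/2)\,\pi(U)^{1/\beta}.
\]
Hence $\tE\{\pi(U)^{1/\beta}\}\ge(1-\epsilon/2)\pi(S)$. As $\pi(U)\le1$, it follows that
\begin{equation}\label{eq:good}
\tpr\big(\pi(U)^{1/\beta}\ge(1-\epsilon)\pi(S)\big)\ge\epsilon\pi(S)/2=2\gamma .
\end{equation}

\medskip
\emph{The likelihood ratio of one step.} Let $\ell_k$ be the logarithm of the ratio of the conditional probabilities, under $\tpr$ and under $\pr$, of the decision taken at variable $k$. Set
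\[
\xi_k=\ell_k-A\log(R'/R),\qquad \Delta=A\log(1+z)=\log(1/y)-a .
\]
If $k\in S$, then $\xi_k=\log(1/y)-\Delta=a$. If $k\notin S$ and $y=1$, then $\xi_k=0$. In the remaining case $0<x<1$, and under $\tpr$, given the past,
\begin{equation}\label{eq:xi}
\xi_k=\begin{cases}
a+\log(1-x^{\beta-1})&\mbox{with probability }1-x^{\beta-1},\\
\log(1/x)+\Gamma&\mbox{with probability }x^{\beta-1},
\end{cases}
\end{equation}
where $\Gamma=-A\log(1-gz)\ge0$. We have $-\log(1-t)\le t+t^2$ for $0\le t\le1/2$, and $z\le\log(1+z)+z^2/2$ for $z\ge0$. With \eqref{eq:gz}, these yield
\begin{equation}\label{eq:Gamma}
\Gamma\le Agz+\frac1A\le\frac32
\qquad\mbox{and}\qquad
\Gamma\le g\Delta+\frac1{A-1}+\frac1A\le g\Delta+\frac3A .
\end{equation}
Write $\tE_k$ for expectation under $\tpr$ given the decisions before $k$. Since $x^\beta g=y=1-x^\beta$,
\begin{align*}
x\,\tE_k(\xi_k)
&\le(x-x^\beta)\{a+\log(1-x^{\beta-1})\}+x^\beta\log(1/x)+y\{\log(1/y)-a\}+3x/A\\
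&=I_\beta(x)-a(1-x)+3x/A .
\end{align*}
The equality uses the following expansion of \eqref{eq:rates}:
\[
I_\beta(x)=(x-x^\beta)\log(1-x^{\beta-1})+x^\beta\log(1/x)-(1-x^\beta)\log(1-x^\beta).
\]
By \eqref{eq:line}, therefore, $\tE_k(\xi_k)\le a'+3/A$.

Next take either outcome in \eqref{eq:xi}, let $\rho$ be its probability, and put $v=1+\log(1/\rho)$. The definition of $K$ and the first bound in \eqref{eq:Gamma} show that $|\xi_k|\le Kv$ on this outcome. As $A\ge2K$, its contribution to $\tE_k(\xi_k^2e^{|\xi_k|/A})$ is at most
\[
\rho K^2v^2e^{v/2}=K^2v^2e^{1-v/2}\le16K^2/e<6K^2 .
\]
There are two outcomes, and $e^t\le1+t+t^2e^{|t|}/2$ for all real $t$. Using also $3\le2K^2$, we obtain
\begin{equation}\label{eq:mgf}
\tE_k(e^{\xi_k/A})\le1+\frac{a'+3/A}{A}+\frac{6K^2}{A^2}\le\exp\Big(\frac{a'+8K^2/A}{A}\Big).
\end{equation}
This holds for every $k\in T\setminus S$, the case $y=1$ being trivial.

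\medskip
\emph{Conclusion.} Iterating \eqref{eq:mgf} and applying Markov's inequality, we find that
\[
\sum_{k\in T\setminus S}\xi_k\le(a'+8K^2/A)\,|T\setminus S|+A\log(1/\gamma)
\]
with $\tpr$-probability at least $1-\gamma$. The terms $\log(R'/R)$ telescope, and by \eqref{eq:inv} their sum is at most $\log(3/\epsilon)\le\log(1/\gamma)$. So, with $\tpr$-probability at least $1-\gamma$,
\begin{equation}\label{eq:llr}
\log\frac{d\tpr}{d\pr}=\sum_{k\in T}\ell_k\le\Lambda:=a|S|+(a'+8K^2/A)\,|T\setminus S|+2A\log(1/\gamma).
\end{equation}
Let $G$ be the set of sequences of positive $\tpr$-probability that satisfy both \eqref{eq:llr} and the event in \eqref{eq:good}. Then $\tpr(G)\ge\gamma$, and hence $\pr(G)\ge\gamma e^{-\Lambda}$. On $G$ we have $U\supseteq S$ and $\pi(U)\ge\{(1-\epsilon)\pi(S)\}^\beta$, which proves the theorem. \qed

\paragraph{Proof of Corollaries~\ref{cor:width} and~\ref{cor:comp}}
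We have $h(x^\beta)/x\le x^{\beta-1}\{1+\beta\log(1/x)\}$. Thus $I_\beta(x)/x$, extended by $0$ at $x=0$, is jointly continuous on $\beta>1$, $0\le x\le1$. It follows that $b$ and $c$ are continuous.

Choose $\beta'\in(1,\beta)$ so close to $\beta$ that $s:=\beta/\beta'-1\le1$, and that $c(\beta')<\kappa$ for Corollary~\ref{cor:width}, or $b(\beta')<\kappa$ for Corollary~\ref{cor:comp}. We apply Theorem~\ref{thm:main} with $\beta'$ in place of $\beta$, taking $a=a'=c(\beta')$ in the first case and $a=0$, $a'=b(\beta')$ in the second. Fix an integer $A\ge2K$ with $\kappa':=a'+8K^2/A<\kappa$, and put $\epsilon=1-\theta^s$. Then $\{(1-\epsilon)\theta\}^{\beta'}=\theta^\beta$, so the event in Theorem~\ref{thm:main} implies that $U$ represents $S$ whenever $\pi(S)\ge\theta$. By concavity, $\epsilon\ge s(1-\theta)$. Therefore $\zeta:=(\epsilon\theta/4)^{2A+1}$ is at least a power of $\theta(1-\theta)$ whose exponent depends only on $\beta$ and $\kappa$.

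For Corollary~\ref{cor:width}, the starting set has at most $w$ elements and contains $S$ with probability at least $\theta$. One run thus represents $S$ with probability at least $\theta\zeta e^{-\kappa'w}$. Since $\sum_S\pi(S)=n^{-1}\sum_i2^{|X_i|}\le2^w$, at most $2^w/\theta$ patterns have prevalence at least $\theta$. By the union bound,
\[
\big\lceil(\theta\zeta)^{-1}e^{\kappa'w}\log\{2^w/(\theta\eta)\}\big\rceil
\]
runs suffice for all of them. As $\kappa'<\kappa$, this is within the stated bound.

For Corollary~\ref{cor:comp}, let $D=\lceil\log(2p)/\log(1/\nu)\rceil$. The starting set $T$ contains $S$ with probability at least $\theta^D\ge\theta(2p)^{-\tau}$. Given this event, each variable outside $S$ that is not a companion lies in $T$ with probability at most $\nu^D\le1/(2p)$. Hence $|T\setminus S|\le m$ with conditional probability at least $1/2$. One run therefore represents $S$ with probability at least $\frac12\theta\zeta(2p)^{-\tau}e^{-\kappa'm}$, and the result follows by repetition. \qed

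\paragraph{Proof of Theorem~\ref{thm:lower}}
Class~1 has one observation $[p]\setminus\{k_1,\ldots,k_r\}$ for each $(k_1,\ldots,k_r)\in[p]^r$. Thus $\pi(U)=(|U^c|/p)^r$, where $U^c=[p]\setminus U$. Put $m=\lceil xp\rceil$ and $u=\lceil x^\beta p\rceil$. Then $\pi(S)\ge\theta$, and $\pi(U)\ge\theta^\beta$ if and only if $|U^c|\ge u$. Such a set $U$ represents $S$ only if a fixed $u$-element subset of $U^c$ lies in $S^c$. This has probability
\[
\delta_p:=\binom mu\Big/\binom pu=\exp\{xp\,h(x^{\beta-1})-p\,h(x^\beta)+O(\log p)\},
\]
by Stirling's formula. This proves (i).

For (ii), take $p$ large enough that $S$ is non-empty, and let
\[
\mathcal D=\{U\subseteq[p]:|U^c|\ge u\mbox{ and }S\not\subseteq U\}.
\]
This family contains the empty set and is closed under taking subsets. For $Z\subseteq[p]$ define
\[
\mu(Z)=\sum_{U\in\mathcal D:\,U\supseteq Z}(-1)^{|U\setminus Z|}(2p)^{-|U|}.
\]
If $Z\notin\mathcal D$, the sum is empty. If $Z\in\mathcal D$, separating the term $U=Z$ gives
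\[
\mu(Z)\ge(2p)^{-|Z|}\big\{2-(1+\tfrac1{2p})^p\big\}>0 .
\]
By M\"obius inversion,
\[
\sum_{Z\supseteq U}\mu(Z)=(2p)^{-|U|}\,\ind_{\{U\in\mathcal D\}} .
\]
Taking $U=\emptyset$ shows that $\mu$ is a probability distribution. Its masses are rational, so it is the empirical distribution of a finite dataset, which we take as class~0. The last display is then $\pi_0(U)$.

It follows that $\pi_0(S)=0$, and that the solutions of \eqref{eq:relaxed} with $\theta_0=0$ are exactly the representatives of $S$. Moreover, unless $U$ represents $S$, we have
\[
\pi_0(U)=\bar\pi_0(U):=(2p)^{-|U|}\,\ind_{\{|U^c|\ge u\}},
\]
and $\bar\pi_0$ does not depend on $S$. Fix the random choices of the algorithm and answer its queries using $\bar\pi_0$. The queries and the output form a list of at most $Q+1$ patterns that does not depend on $S$. If none of them represents $S$, the run with the true $\pi_0$ is identical and its output is not a solution. Part~(i) and the union bound limit the probability of success to $(Q+1)\delta_p$. Averaging over the random choices completes the proof. \qed

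\paragraph{Proof of Theorem~\ref{thm:plain}}
Let $O=\{i:S\subseteq X_i\}$, let $J$ be the set of companions, and let $u_k$ be the fraction of observations in $O$ that lack $k$. Let $U_d$ be the intersection of $S\cup J$ with $d$ independent uniform draws from the observations in $O$, and put $f(d)=\E\{\pi(U_d)\}/\pi(S)$. The function $f$ is non-decreasing and at most~1.

Suppose first that the number of draws $N$ is Poisson with mean $\lambda>0$. The indicators that the individual observations are drawn at least once are then independent. The event $B_k$ that some drawn observation lacks $k$ is increasing in these indicators, and has probability $1-e^{-\lambda u_k}$. For $i\in O$, we have $U_N\subseteq X_i$ exactly when $B_k$ occurs for all $k\in J\setminus X_i$. The inequality of \citet{Harris} states that increasing events of independent indicators occur together with probability at least the product of their probabilities. Applying it, and then Jensen's inequality, gives
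\[
\E f(N)\ge\frac1{|O|}\sum_{i\in O}\ \prod_{k\in J\setminus X_i}(1-e^{-\lambda u_k})
\ge\exp\Big\{\sum_{k\in J:\,u_k>0}u_k\log(1-e^{-\lambda u_k})\Big\}.
\]
With $v=e^{-\lambda u_k}$, the term for $k$ equals $-\log(v)\log(1-v)/\lambda$. The function $\log(v)\log(1-v)$ is symmetric about $1/2$. Its derivative has the sign of $(1-v)\log(1-v)-v\log v$, which is concave on $[0,1/2]$ and vanishes at both ends of that interval. Its maximum is therefore $(\log2)^2$, and
\begin{equation}\label{eq:poisson}
\E f(N)\ge\exp\{-m(\log2)^2/\lambda\}.
\end{equation}

Choose $\kappa'$ with $(\log2)^2/(\beta-1)<\kappa'<\kappa$, and define $\delta>0$ by $\theta^{(\log2)^2/\kappa'}=\theta^{\beta-1}+3\delta$. By Chebyshev's inequality, there is a constant $D_0\ge1$ such that, for all $D\ge D_0$, a Poisson variable with mean $\kappa'D/\kappa$ exceeds $D$ with probability at most $\delta$. Take
\[
D=\Big\lceil\max\Big\{D_0,\ \frac{\kappa m}{\log(1/\theta)},\ \frac{\log(p/\delta)}{\log(1/\nu)}\Big\}\Big\rceil,
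\qquad\lambda=\kappa'D/\kappa .
\]
Then \eqref{eq:poisson} gives $\E f(N)\ge\theta^{\beta-1}+3\delta$, and so $f(D)\ge\theta^{\beta-1}+2\delta$. Since $\pi(U_D)\le\pi(S)$, we have $\pi(U_D)\ge\theta^{\beta-1}\pi(S)\ge\theta^\beta$ with probability at least $2\delta$. The intersection of the $D$ draws differs from $U_D$ with probability at most $p\nu^D\le\delta$, so it represents $S$ with probability at least $\delta$.

Finally, $D$ draws from the whole of class~1 all lie in $O$ with probability at least $\theta^D$, and given this they are independent and uniform on $O$. Their intersection thus represents $S$ with probability at least
\[
\delta\,\theta^D\ge\delta\,\theta\min\{\theta^{D_0},\;e^{-\kappa m},\;(\delta/p)^{\tau}\}. \qed
\]

\end{document}
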